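\documentclass[12pt,authoryear,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]
{\renewcommand\theinnerassumption{#1}\innerassumption}{\endinnerassumption}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\vt}{\vartheta}
\newcommand{\vtn}{\hat\vartheta_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\ta}{\tilde\alpha_n}
\newcommand{\tO}{\tilde O}

\begin{document}
\begin{frontmatter}
\title{Bootstrap Goodness-of-Fit Tests for Conditional Distributions with Almost Exponentially Many Weight Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

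\begin{abstract}
Kremling and Dikta test a distributional regression model by comparing two estimates of the marginal distribution of the response, with critical values from the parametric bootstrap. We weight their process by $N$ arbitrary functions of the covariates and take the maximum. For smooth models fitted by maximum likelihood, the same resampling scheme keeps every level below $1/2$ for $\log N$ up to $n/(\log n)^\kappa$, provided the process is slightly smoothed and its variances are bounded below. If the critical value is raised by about $n^{-1/2}$, no condition on $N$ or on the variances is needed. The proof does not go through bootstrap consistency. It rests on a local version of Ehrhard's inequality. Without smoothing, the test is asymptotically exact up to the threshold $\log N\asymp\sqrt n$, also for discrete responses, and at that threshold its size can be arbitrarily close to one.
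\end{abstract}

\begin{keyword}
Model checking \sep Distributional regression \sep Parametric bootstrap \sep Ehrhard's inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

A distributional regression model often has few parameters even when many covariates are recorded. It can then fail on any of a very large number of subpopulations, and a model check should search as many of them as the sample size permits. In this paper, we study how large the search can be when critical values come from the ordinary parametric bootstrap.

Let $Y_1,\dots,Y_n$ be independent real responses with covariates $x_1,\dots,x_n$. The covariates are fixed, lie in an arbitrary set and may change with $n$. Random covariates are covered by conditioning. For a family of conditional densities with respect to a $\sigma$-finite measure, we test
\[
H_0:\ \text{there is }\vt_0\in\Theta\subseteq\R^q\text{ such that each $Y_i$ has density }f(\cdot|\vt_0,x_i).
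\]
The dimension $q$ is fixed. We write $f_i(\cdot|\vt)$ and $F_i(\cdot|\vt)$ for the density and distribution function at $x_i$, $\P_\vt$ for the law of the sample, and $\vtn$ for an estimator.

\citet{KD} compare the empirical distribution function of the responses with $n^{-1}\sum_iF_i(\cdot|\vtn)$. Their Theorems 1 and 3 justify the parametric bootstrap for this comparison. Their Theorem 5 gives consistency against alternatives that change the marginal distribution of the response. To detect other alternatives, the observations have to be weighted by functions of the covariates. Earlier work on this follows three approaches.

The first uses a fixed class of weights and a functional limit theorem, as in \citet{And}, \citet{DS} and \citet{BW}. It does not cover classes whose complexity grows with $n$.

The second approximates a maximum of $N$ sums by a Gaussian maximum \citep{CCK,CCKK22}. Recent bounds for arbitrary covariances are due to \citet{CCKK26} and \citet{LM}. Such approximations can fail when $\log N$ has order $n^{1/3}$ \citep{Koi}. For self-normalized sums, \citet{Das} reaches $\log N=o(\sqrt n)$ when all joint third moments vanish, under spectral and Cram\'er conditions.

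The third replaces the bootstrap. The method of \citet{BJ} calibrates any statistic, but it needs a randomly perturbed likelihood and draws from a conditional distribution, typically by a Markov chain. For the ordinary bootstrap, \citet{RVV} show that $p$-values based on the maximum likelihood estimator (MLE) are conservative when the statistic is asymptotically normal. Maxima of many sums are in general not of that kind.

We keep the resampling scheme of Kremling and Dikta, whose test is the case $N=1$, and prove the following.
\begin{itemize}
\item After a slight smoothing of the process, the test keeps its level for $\log N$ up to $n$ divided by a power of $\log n$. With a small tolerance, it does so for every class of bounded weights. This is the main result, Theorem~\ref{thm:main}.
\item Without smoothing, the test is asymptotically exact for $\log N=o(\sqrt n)$, up to a logarithm if the scores are unbounded. Discrete responses and inefficient estimators are allowed (Theorem~\ref{thm:exact}).
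\item Without smoothing, this threshold is sharp even for the MLE (Theorem~\ref{thm:fail}).
\item The tests detect deviations at the optimal rate $\sqrt{\log N/n}$ (Theorem~\ref{thm:cons}).
\end{itemize}

Section~\ref{sec:def} defines the statistics, and Section~\ref{sec:null} studies the dependence of the null distribution on the parameter. The bootstrap is treated in Section~\ref{sec:boot} and consistency in Section~\ref{sec:cons}. Section~\ref{sec:ex} gives examples. All theorems are proved in the appendix.

\section{Definition of the test statistic}\label{sec:def}

Let $\G\subset[-1,1]^n$ be a set of $N_n$ weight vectors, and put $v_n=1+\log N_n$. The set may depend on the covariates in any way, but not on the responses. Define
\[
\ta(g,t)=\frac1{\sqrt n}\sumin g_i\big(\ind{Y_i\le t}-F_i(t|\vtn)\big),\qquad
T_n=\max_{g\in\G}\sup_{t\in\R}|\ta(g,t)|.
\]
If $\G$ consists of the constant vector $1$, then $T_n$ is the statistic of \citet{KD}.

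Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a bandwidth $h=h_n\in(0,1]$ and a nonempty set $\mathcal T_n\subseteq\R$, the smoothed statistic is
\[
T_n^h=\max_{g\in\G}\sup_{t\in\mathcal T_n}\Big|\int\ta(g,t+hs)\phi(s)\,ds\Big|.
\]
Smoothing replaces $\ind{Y_i\le t}$ by $\Phi((t-Y_i)/h)$. The bandwidth may tend to zero, and $h=1/\log n$ is one possible choice.

\section{Asymptotic null distribution}\label{sec:null}

When $N_n$ grows, $T_n$ need not have a limit distribution. We therefore compare its laws under $\vt_0$ and under a deterministic sequence $\vt_n$ directly. The next three assumptions are required for both $\vt=\vt_0$ and $\vt=\vt_n$. All functions in them may depend on $n$. Simpler sufficient conditions follow the theorem.

\begin{assumption}{M1}\label{M1}
There are uniformly bounded vectors $W_n(g,t)\in\R^q$, the same for both values of $\vt$, such that for every $K$
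\[
\sup_{|z|\le K,\,g\in\G,\,t\in\R}\Big|\frac1{\sqrt n}\sumin g_i\big(F_i(t|\vt+z/\sqrt n)-F_i(t|\vt)\big)-z^TW_n(g,t)\Big|=o(1/v_n).
\]
\end{assumption}

\begin{assumption}{E1}\label{E1}
Under $\P_\vt$, we have $\sqrt n(\vtn-\vt)=n^{-1/2}\sum_iL_i(Y_i;\vt)+o_\P(1/v_n)$. The summands are centered, and $n^{-1}\sum_i\E_\vt|L_i(Y_i;\vt)|^r=O(1)$ for some $r>2$.
\end{assumption}

\begin{assumption}{ME1}\label{ME1}
Put
\[
\Delta_i(y)=\Big|\frac{f_i(y|\vt_n)}{f_i(y|\vt_0)}-1\Big|+|L_i(y;\vt_n)-L_i(y;\vt_0)|+\frac{1+|L_i(y;\vt_0)|}{\sqrt n}.
\]
For every $\eps>0$, we have $n^{-1}\sum_i\P_\vt(\Delta_i(Y_i)>\eps/v_n)=o(v_n^{-3r/(r-2)})$.
\end{assumption}

This forces $v_n=o(\sqrt n)$. We also need one nondegenerate coordinate.

\begin{assumption}{V}\label{V}
$\displaystyle\liminf_{n\to\infty}\ \sup_{g\in\G,\,t\in\R}\ \frac1n\sumin\Var_{\vt_0}\big(g_i\ind{Y_i\le t}-W_n(g,t)^TL_i(Y_i;\vt_0)\big)>0$.
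\end{assumption}

\begin{theorem}\label{thm:null}
Under Assumptions \ref{M1}, \ref{E1}, \ref{ME1} and \ref{V},
\[
\sup_c|\P_{\vt_n}(T_n\le c)-\P_{\vt_0}(T_n\le c)|\to0
\qquad\text{and}\qquad\sup_c\P_{\vt_0}(T_n=c)\to0.
\]
\end{theorem}

For $N_n=1$, Assumptions \ref{M1} and \ref{E1} are the first-order expansions used by \citet{KD}, and \ref{ME1} only asks that $\Delta_i(Y_i)\to0$ in probability, on average over $i$. Their condition that $W$ be uniformly continuous in $t$ is not needed. This matters for count data, where $W$ is a step function.

Write $\dot\ell_i(y;\vt)=\partial_\vt\log f_i(y|\vt)$, and let $J_n$ be the average Fisher information at $\vt_0$.

\begin{assumption}{R}\label{R}
On a ball $\Theta_0$ around $\vt_0$, the set $\{f_i(\cdot|\vt)>0\}$ does not depend on $\vt$. On this set, $\log f_i(y|\vt)$ has continuous partial derivatives in $\vt$ of orders one to three, bounded in absolute value by $\Lambda_i(y)$. For some $c>0$,
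\[
\sup_{n,\,i,\,\vt\in\Theta_0}\E_\vt e^{c\Lambda_i(Y_i)}<\infty .
\]
The eigenvalues of $J_n$ are bounded away from zero. Under $\P_{\vt_0}$, the estimator $\vtn$ is consistent and solves the likelihood equations with probability tending to one.
\end{assumption}

\begin{corollary}\label{cor}
Let Assumption \ref{R} hold. Suppose that $\log N_n=o(\sqrt n/\log n)$, or that the $\Lambda_i$ are uniformly bounded and $\log N_n=o(\sqrt n)$. Then \ref{M1}, \ref{E1} and \ref{ME1} hold for every sequence $\vt_n=\vt_0+O(n^{-1/2})$.
\end{corollary}

\section{Parametric bootstrap method}\label{sec:boot}

We use the resampling scheme of \citet{And} and \citet{KD}.
\begin{enumerate}[(1)]
\item Draw independent responses $Y_i^*$ from $F_i(\cdot|\vtn)$, leaving covariates and weights fixed.
\item Refit the model to these responses, obtaining $\vtn^*$.
\item Recompute the statistic from $Y_1^*,\dots,Y_n^*$ and $\vtn^*$.
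\end{enumerate}
Let $\P^*$ denote probability given the data. For $\delta\ge0$, put
\[
p_n(\delta)=\P^*(T_n^*\ge T_n-\delta),\qquad p_n^h(\delta)=\P^*(T_n^{h*}\ge T_n^h-\delta).
\]
The usual $p$-value has $\delta=0$. A positive tolerance raises the critical value by $\delta$, a device also used by \citet{AS}.

\begin{theorem}\label{thm:exact}
Suppose that the assumptions of Theorem~\ref{thm:null} hold for every sequence $\vt_n=\vt_0+O(n^{-1/2})$. Then, under $H_0$,
\[
\sup_c|\P^*(T_n^*\le c)-\P_{\vt_0}(T_n\le c)|\to0\quad\text{in probability},
\]
and $\P_{\vt_0}(p_n(0)\le\alpha)\to\alpha$ for all $\alpha\in(0,1)$.
\end{theorem}

To see that the threshold is sharp, consider $q$ groups of size $n/q$. A response in group $k$ is the $k$th coordinate of $\vt$ plus a standard logistic error, and $\vtn$ is the MLE. This model satisfies Assumption \ref{R} with bounded $\Lambda_i$. It satisfies \ref{V} whenever $1\in\G$.

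\begin{theorem}\label{thm:fail}
For all $\alpha,\eps\in(0,1)$, there are $q$ and $K$ with the following property. Let $w_n$ be integers with $K\sqrt n\le w_n=o(n)$, and let $0\le\delta_n=o(w_n/(n\log n))$. In the model above, there are classes $\G\ni1$ with $\log N_n=O(w_n)$ such that, along multiples of $q$,
\[
\liminf_{n\to\infty}\P_{\vt_0}(p_n(\delta_n)\le\alpha)\ge1-\eps.
\]
\end{theorem}

Thus $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$. Smoothing removes this obstacle for continuous responses.

\begin{assumption}{S}\label{S}
The functions $Q_i(s,\vt)=F_i^{-1}(\Phi(s)|\vt)$ and $Z_i(s,\vt)=\dot\ell_i(Q_i(s,\vt);\vt)$ are twice continuously differentiable on $\R\times\Theta_0$. Their first and second derivatives, and $Z_i$ itself, are bounded by $C_0(1+|s|)^{C_0}$, uniformly in $n$, $i$ and $\vt$.
\end{assumption}

The smallest variance of the smoothed process, after projecting out the score, is
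\[
\sigma_n^2=\inf_{g\in\G,\,t\in\mathcal T_n,\,w\in\R^q}\ \frac1n\sumin\Var_{\vt_0}\Big(g_i\Phi\big((t-Y_i)/h\big)-w^T\dot\ell_i(Y_i;\vt_0)\Big).
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{R} and \ref{S} hold. There is a constant $\kappa$, depending only on $C_0$, such that
\[
\limsup_{n\to\infty}\P_{\vt_0}\big(p_n^h(\delta_n)\le\alpha\big)\le\alpha\qquad\text{for all }\alpha\in(0,1/2)
\]
in each of the following cases:
\begin{enumerate}[(a)]
\item $\delta_n\ge(\log n)^\kappa/(h^2\sqrt n)$, with no condition on $\G$ or $\mathcal T_n$;
\item $\delta_n=0$, $\mathcal T_n\subseteq[-n,n]$ and $\log(nN_n)\le h^8\sigma_n^4\,n/(\log n)^\kappa$.
\end{enumerate}
\end{theorem}

For example, $h=1/\log n$ and $\delta_n=n^{-0.49}$ give a valid test for every class of weights. If $\sigma_n$ is bounded below, the same bandwidth and the usual $p$-value allow $\log N_n$ up to $n$ divided by a power of $\log n$. The model of Theorem~\ref{thm:fail} satisfies Assumption \ref{S}, so the test with this tolerance is invalid without smoothing.

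The idea of the proof is as follows. We represent the sample by a Gaussian vector $(\xi,\zeta)\in\R^n\times\R^q$ in which $\zeta$ is the standardized estimation error. The bootstrap adds an independent copy of $\zeta$. A convex set of Gaussian measure at least $1/2$ has central sections of at least the same measure. This follows from the inequality of \citet{Ehr}; see \citet{DGLN}. For a convex statistic, the extra noise would therefore only increase upper quantiles. Our statistic is not convex in $(\xi,\zeta)$, but it is nearly convex on balls of slowly growing radius. Lemmas~\ref{lem:ehr} and~\ref{lem:slice} show that this suffices, although the data lie at distance about $\sqrt n$ from the origin.

Theorem~\ref{thm:main} bounds the size and does not assert that it converges to $\alpha$. It covers neither discrete responses nor inefficient estimators. We have not optimized the powers of $h$ and $\log n$.

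\section{Consistency of the test}\label{sec:cons}

Let $F_{1,i}$ be the true distribution function of $Y_i$. For a pseudo-true value $\vt_1$, put
\[
d_n=\max_{g\in\G}\sup_t\Big|\frac1n\sumin g_i\big(F_{1,i}(t)-F_i(t|\vt_1)\big)\Big|.
\]
For the smoothed test, the function inside the absolute value is smoothed in the same way as $\ta$, and $t$ ranges over $\mathcal T_n$.

\begin{assumption}{E2}\label{E2}
With $\rho_n(\vt,\vt')=n^{-1}\sum_i\sup_t|F_i(t|\vt)-F_i(t|\vt')|$, we have $\rho_n(\vtn,\vt_1)+\rho_n(\vtn^*,\vtn)=o_\P(d_n)$ under the joint law of the data and the bootstrap sample.
\end{assumption}

\begin{theorem}\label{thm:cons}
If Assumption \ref{E2} holds and $\sqrt{v_n}+\delta_n=o(\sqrt n\,d_n)$, then the corresponding $p$-value, $p_n(\delta_n)$ or $p_n^h(\delta_n)$, tends to zero in probability.
\end{theorem}

No test has a better rate in general. Let the covariates have $N\to\infty$ independent random signs as coordinates, and use the coordinates as weights. Take the standard logistic density $f$ as the null, and $f(y)(1+d\,x^{(j)}\operatorname{sign}y)$, $j\le N$, as alternatives. Then $d_n\asymp d$ if $0\in\mathcal T_n$. The uniform mixture of the alternatives has $\chi^2$-divergence $((1+d^2)^n-1)/N$ from the null. This tends to zero when $nd^2\le\frac12\log N$.

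\section{Examples}\label{sec:ex}

\noindent\textbf{Models.}
Suppose that the regressors used by the model are bounded, the information is nondegenerate, and $\vtn$ is a consistent root of the likelihood equations. Then Assumption \ref{R} holds for the Gaussian linear model with $\Lambda_i(y)=C(1+y^2)$. With the log link, it holds for Poisson and negative binomial regression with $C(1+y)$, and for Gamma regression with $C(1+y+|\log y|)$. In binary logistic regression, $\Lambda_i$ is bounded. Assumption \ref{S} holds in linear models with normal or logistic errors and unknown scale.

\medskip\noindent\textbf{High-dimensional splits.}
Consider the Gaussian linear model, a fixed compact $\mathcal T_n$, and weights $g_i=\pm1$ describing splits of the sample. Each $w^T\dot\ell_i$ is a quadratic polynomial. The $L^2$-distance of $\Phi((t-\cdot)/h)$ from these polynomials is positive and continuous in $t$, in the mean of $Y_i$ and in $h\in[0,1]$. Hence $\sigma_n$ is bounded below. For covariates in $\R^p$, there are at most $p(n+1)$ splits along a coordinate and at most $(n+1)^{p+1}$ splits by a hyperplane. Up to powers of $\log n$, Theorem~\ref{thm:main}(b) thus allows $\log p$ of order $n$ in the first case and $p$ of order $n$ in the second.

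\medskip\noindent\textbf{An omnibus test.}
Let $X_1,X_2,\dots$ be i.i.d.\ with law $H$ on a separable metric space. Take as weights the indicators of the Voronoi cells of $X_1,\dots,X_k$ for all $k\le n$. Then $N_n\le n^2$, and $k=1$ gives the process of Kremling and Dikta. Let $F_1(\cdot|x)$ be a fixed alternative. For some $t$, the function $D=F_1(t|\cdot)-F(t|\vt_1,\cdot)$ is not $H$-a.e.\ zero, so $\int uD\,dH\ne0$ for some bounded continuous $u$. Almost surely, the nearest-neighbor approximations of $u$ converge to $u$ on the support of $H$. Hence $\int_AD\,dH\ne0$ for some cell $A$, and $\liminf d_n>0$ almost surely by the strong law. Under Assumption \ref{E2}, the test based on $T_n$ is therefore consistent without the marginal condition H1 of \citet{KD}.

\appendix
\section{Proofs}

Constants $C$ do not depend on $n$. If $(X_{j,i})_{j\in U}$, $i\le n$, are independent vectors with $|X_{j,i}|\le H_i$, symmetrization and Hoeffding's inequality give
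\begin{equation}\label{eq:max}
\E\max_{j\in U}\Big|\sum_i(X_{j,i}-\E X_{j,i})\Big|\le C\Big(\log(2|U|)\sum_i\E H_i^2\Big)^{1/2}.
\end{equation}

We start with an anti-concentration bound. For linear sums, bounds of this type are due to \citet{OST} and, in terms of the expected maximum, to \citet[Appendix C]{CCKK26}. We need a version for nonlinear functions, and derive it with Stein's exchangeable pair.

\begin{lemma}\label{lem:anti}
Let $\xi$ have independent coordinates, and let $\xi^{(i)}$ be $\xi$ with $\xi_i$ replaced by an independent copy $\xi_i'$. Let $M=\max_jS_j(\xi)$ for finitely many integrable $S_j$, attained at $\hat\jmath=\hat\jmath(\xi)$. Put $d_i=S_{\hat\jmath}(\xi^{(i)})-S_{\hat\jmath}(\xi)$, and let $\E'$ be expectation given $\xi$. For all $c$ and $\delta>0$,
\[
\E\Big[\ind{c\le M\le c+\delta}\sum_i\E'(d_i^2\wedge\delta^2)\Big]\le6\delta\,\E\Big|\sum_i\E'd_i\Big|.
\]
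\end{lemma}

\begin{proof}
Let $\Psi$ vanish near $-\infty$ and have $\Psi''=I_{[c-\delta,c+2\delta]}$. It is convex with $0\le\Psi'\le3\delta$. Since $M(\xi^{(i)})\ge M+d_i$,
\[
\Psi(M(\xi^{(i)}))-\Psi(M)\ge\Psi'(M)d_i+\tfrac12\ind{c\le M\le c+\delta}(d_i^2\wedge\delta^2).
\]
The left side has mean zero. Sum over $i$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:comp}
For each $n$, let $Y_i\sim P_i$ be independent and let $Y_i'\sim P_i'$ be independent. Suppose that $|dP_i'/dP_i-1|\le\eta$ and $|\psi_{j,i}|\le\eta$ for $j\in U$, where $\log|U|\le v\to\infty$ and $\eta v\to0$. Put
\[
S_j=\sum_i(\psi_{j,i}(Y_i)-P_i\psi_{j,i}),\qquad S_j'=\sum_i(\psi_{j,i}(Y_i')-P_i'\psi_{j,i}),
\]
with maxima $M$ and $M'$. Assume that $M\ge0$, $\Var M=O(1)$ and $1/M=O_\P(1)$. Then $\P(M>c)\le\P(M'>c)+o(1)$ uniformly in $c$. Also, $\sup_c\P(|M-c|\le a_n/v)\to0$ whenever $a_n\to0$.
\end{lemma}

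\begin{proof}
Let $\rho_i=dP_i'/dP_i$. Couple the samples independently over $i$: with probability $(1-\rho_i(Y_i))_+$, draw $Y_i'$ from the law proportional to $(\rho_i-1)_+P_i$, and otherwise set $Y_i'=Y_i$. Let $a_{j,i}$ and $b_{j,i}$ be the first and second moments of $\psi_{j,i}(Y_i')-\psi_{j,i}(Y_i)$ given $Y_i$. Then
\[
|a_{j,i}|\le2\eta^2,\quad b_{j,i}\le4\eta^3,\quad a_{j,i}^2\le\eta b_{j,i},\quad
\E b_{j,i}\le2P_i\big[|\rho_i-1|(\psi_{j,i}-P_i\psi_{j,i})^2\big].
\]
So $\sum_i\E b_{j,i}\le2\eta\sigma_j^2$, where $\sigma_j^2=\Var S_j$. Moreover, $\E[S_j'|Y]-S_j=\sum_i(a_{j,i}-\E a_{j,i})$ and $\Var(S_j'|Y)\le\sum_ib_{j,i}$. By the Bernstein and Chernoff inequalities, with probability at least $1-3e^{-v}$ we have for all $j$
\begin{gather*}
S_j\le2\sigma_j\sqrt v+4\eta v,\qquad
\E[S_j'|Y]-S_j\ge-3\eta\sigma_j\sqrt v-8\eta^2v,\\
\Var(S_j'|Y)\le4\eta\sigma_j^2+8\eta^3v.
\end{gather*}
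Fix $\beta>0$ and put $\tau=\beta(1+\E M)$. Let $E$ be the event that these bounds hold and $M\ge\tau$. Then $\limsup_n\P(E^c)\to0$ as $\beta\to0$: use Chebyshev's inequality where $\E M$ is large, and $1/M=O_\P(1)$ otherwise.

Let $\hat\jmath$ maximize $S_j$, and write $\hat\sigma=\sigma_{\hat\jmath}$. For large $n$, the first bound gives $\hat\sigma\ge s_0:=\tau/(4\sqrt v)\ge2\eta\sqrt v$ on $E$. The other two then give
\[
\E[S'_{\hat\jmath}|Y]\ge M-7\eta\sqrt v\,\hat\sigma,\qquad\Var(S'_{\hat\jmath}|Y)\le6\eta\hat\sigma^2.
\]
Choose $\gamma\to0$ with $\gamma^2/(\eta v)\to\infty$ and $a_n=o(\gamma)$. Since $M'\ge S'_{\hat\jmath}$, Chebyshev's inequality yields
\begin{equation}\label{eq:freeze}
\P(E,\ M'<M-\gamma\hat\sigma/\sqrt v)\to0.
\end{equation}

In Lemma~\ref{lem:anti}, we have $|d_i|\le2\eta$, $\sum_i\E'd_i=-M$ and $\sum_i\E'd_i^2\ge\hat\sigma^2$. Hence $\E[\hat\sigma^2\ind{c\le M\le c+\delta}]\le6(\delta+2\eta)\E M$ for all $\delta\ge0$. Summing over the events $2^ks_0\le\hat\sigma<2^{k+1}s_0$, $k\ge0$, we obtain
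\begin{equation}\label{eq:window}
\sup_c\P(E,\ |M-c|\le\gamma\hat\sigma/\sqrt v)\le C\,\E M\Big(\frac\gamma\tau+\frac{\eta v}{\tau^2}\Big)\to0.
\end{equation}
The first claim follows from \eqref{eq:freeze} and \eqref{eq:window} on letting $\beta\to0$. The second follows from \eqref{eq:window}, because $\gamma\hat\sigma/\sqrt v\ge\gamma\beta/(4v)$ on $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
The assumptions remain true if $v_n$ is multiplied by a constant. By a diagonal argument, they hold with some $v\ge v_n$ tending to infinity, and \ref{ME1} holds with $\eps/v$ replaced by some $\eta=o(1/v)$. Let $\vt$ be $\vt_0$ or $\vt_n$. By \ref{M1} and \ref{E1}, under $\P_\vt$,
\begin{equation}\label{eq:lin}
T_n=\sup_{g,t}\Big|\frac1{\sqrt n}\sumin\Big(g_i\big(\ind{Y_i\le t}-F_i(t|\vt)\big)-W_n(g,t)^TL_i(Y_i;\vt)\Big)\Big|+o_\P(1/v).
\end{equation}

We first make the index set finite. Put $k=\lceil e^v\rceil$. Partition $\R$ into at most $2k+1$ points and open intervals, each interval having mass at most $1/k$ under the average of the $2n$ laws $F_i(\cdot|\vt_0)$ and $F_i(\cdot|\vt_n)$. In the centered indicator, replace $t$ by a fixed representative of its cell. The numbers $n_l$ of observations in the intervals satisfy $\E\sum_ln_l(n_l-1)\le2n^2/k$. If $v\ge3\log n$, then $\max_ln_l\le1$ with probability tending to one, and the error is at most $(1+2n/k)/\sqrt n=o(1/v)$. If $v<3\log n$, symmetrize and apply Hoeffding's maximal inequality for partial sums to each $g$ and each interval. The expected error is at most
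\[
C\big(v\,\E\max\nolimits_ln_l/n\big)^{1/2}\le C\sqrt v\,(1/n+2/k)^{1/4}=o(1/v).
\]
Rounding $W_n(g,t)$ to $k^{-1}\mathbb Z^q$ costs $O_\P(1/k)$. The supremum in \eqref{eq:lin} has become a maximum of centered sums of the functions
\[
\psi^\vt_{j,i}(y)=\pm n^{-1/2}\big(g_i\ind{y\le t}-W^TL_i(y;\vt)\big).
\]
The index set $U$ is the same for both values of $\vt$, and $\log|U|\le Cv$.

Next we truncate. Discard $i$ if $\{\Delta_i>\eta\}$ has probability above $1/2$ under either parameter. For the other $i$, let $P_i$ and $P_i'$ be the two laws of $Y_i$ conditioned on $\{\Delta_i\le\eta\}$. Put $\tilde Y_i=Y_i$ if $\Delta_i(Y_i)\le\eta$, and otherwise draw $\tilde Y_i$ from the conditioned law. The expected fraction of discarded or redrawn observations is $o(v^{-3r/(r-2)})$, and conditioning at most doubles the $r$th moment of $L_i$. By H\"older's inequality, the changes in the summands have envelopes with $\sum_i\E H_i^2=o(v^{-3})$. By \eqref{eq:max}, the maximum changes by $o_\P(1/v)$. Replacing $L_i(\tilde Y_i;\vt_n)$ by $L_i(\tilde Y_i;\vt_0)$ in the centered sums costs a further $O_\P(\eta)$.

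Thus $T_n=M+o_\P(1/v)$ under $\vt_0$ and $T_n=M'+o_\P(1/v)$ under $\vt_n$, where $M,M'\ge0$ are as in Lemma~\ref{lem:comp} with $\psi_{j,i}=\psi_{j,i}^{\vt_0}$. On $\{\Delta_i\le\eta\}$, each of $|\psi_{j,i}|$, $|dP_i'/dP_i-1|$ and $|dP_i/dP_i'-1|$ is at most $C\eta$. Both maxima have bounded variance by the Efron--Stein inequality. Assumption \ref{V}, Lyapunov's theorem and \eqref{eq:lin} give $1/M=O_\P(1)$. The lemma now yields $\P(M>c)\le\P(M'>c)+o(1)$. In particular $1/M'=O_\P(1)$, so the lemma also applies with the two laws exchanged. Its second claim absorbs the errors $o_\P(1/v)$ and bounds the atoms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We record the standard consequences of Assumption \ref{R}. The derivatives of $f_i$ up to order three have uniformly bounded $L^1$-norms on $\Theta_0$. Taylor's formula in integral form therefore allows us to differentiate twice under the integral. So the scores are centered, the information identity holds, and $F_i(t|\cdot)$ has uniformly bounded first and second derivatives. This gives \ref{M1} with $W_n(g,t)=n^{-1}\sum_ig_i\partial_\vt F_i(t|\vt_0)$ and error $O(n^{-1/2})$. It also gives
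\begin{equation}\label{eq:KL}
\operatorname{KL}(\P_\vt,\P_{\vt'})\le Cn|\vt-\vt'|^2.
\end{equation}
Let $\vt=\vt_0+O(n^{-1/2})$. By \eqref{eq:KL}, $\P_\vt$ is contiguous to $\P_{\vt_0}$, so $\vtn$ is a consistent root under $\P_\vt$ as well. The average Hessian of the log-likelihood at $\vt$ is $-J_n+O_\P(n^{-1/2})$. Expanding the likelihood equations gives
\begin{equation}\label{eq:mle}
\sqrt n(\vtn-\vt)=n^{-1/2}\sum_iJ_n^{-1}\dot\ell_i(Y_i;\vt)+O_\P(n^{-1/2}),
\end{equation}
which is \ref{E1} with $r=3$. Finally, for $\eps\le1$, the inequality $\Delta_i>\eps/v_n$ implies $1+\Lambda_i>c'\eps\sqrt n/v_n$ for a constant $c'>0$. In the first case of the corollary, the probability of this event decays faster than any power of $n$. In the second case, it is eventually zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:null} holds along all sequences, and hence uniformly on $|\vt-\vt_0|\le K/\sqrt n$. Since $\sqrt n(\vtn-\vt_0)$ is tight, the first claim follows. Consequently $p_n(0)=H_n(T_n)+o_\P(1)$ with $H_n(c)=\P_{\vt_0}(T_n\ge c)$. The largest jump of $H_n$ tends to zero, so $H_n(T_n)$ is asymptotically uniform.
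\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The construction adapts the random unions of subcubes of \citet{Tal}, which \citet{OW} used to approximate the majority function.

By equivariance, let $\vt_0=0$. Put $m=n/q$, $w=w_n$, $r=\lfloor\sqrt n\delta_n\rfloor$ and $a=\sqrt{11\log q}$. Let $W_k$ and $W_k^*$ be $\sqrt m$ times the median of group $k$ in the original and the bootstrap sample. The median has asymptotic variance $4$ and the MLE has asymptotic variance $3$. So the $W_k$ are asymptotically i.i.d.\ $N(0,4)$ and, unconditionally, the $W_k^*$ are asymptotically i.i.d.\ $N(0,7)$. For large $q$, the event
\begin{equation}\label{eq:range}
\max_k|W_k|<a-2,\qquad\max_kW_k^*-\min_kW_k^*>2a+4
\end{equation}
has limiting probability as close to one as we wish. Put $B(s)=\lfloor m/2-s\sqrt m/4\rfloor$. The $B(s)$th smallest and largest observations of group $k$ equal $(W_k\mp s+o_\P(1))/\sqrt m$, and likewise in the bootstrap sample.

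Let $\pi(B)=\binom Bw/\binom mw$. Note that $\pi(B)/\pi(B')\le(B/B')^w$ for $B\le B'$. Independently of both samples, draw a list of $R=\lceil1/\pi(B(a))\rceil$ independent uniform $w$-subsets of $\{1,\dots,m\}$. Let $\G$ consist of $1$ and all vectors that equal $I_{S_k}-I_{S_k'}$ on group $k$, for each $k$, with $S_k,S_k'$ from the list. Then $\log N_n\le1+2q\log R=O(w)$. These vectors sum to zero in each group, so the terms $F_i(t|\vtn)$ cancel.

For large $n$, a given set of size $B(a-1)$ contains no listed set with probability at most $\exp(-e^{w/(3\sqrt m)})$. A given set of size $B(a+1)$ contains all but at most $r$ elements of some listed set with probability at most
\[
R\,(3w)^r\pi(B(a+1))\le2(3w)^re^{-w/(3\sqrt m)}.
\]
Since $r\log(3w)=o(w/\sqrt m)$, both bounds are small for large $K$. Apply the first bound to the indices of the smallest and of the largest observations in each original group. Apply the second in the same way to each bootstrap group. We now exclude these $4q$ events and assume \eqref{eq:range}. What follows holds apart from an event of probability $o(1)$.

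Each original group has a listed set of negative responses and a listed set of positive ones. Taking $t=0$ gives $T_n\ge qw/\sqrt n$. Suppose that a nonconstant $g$ had $\sqrt n|\ta^*(g,t)|\ge qw-r$. Then each bootstrap group would have more than $B(a+1)$ observations on either side of $t$. This would give $|W_k^*-\sqrt m\,t|\le a+2$ for all $k$, contrary to \eqref{eq:range}. The weight $1$ contributes $O_\P(1)$ to $T_n^*$, with a law that does not depend on $K$. For nonconstant $g$, the number $\sqrt n\,\ta^*(g,t)$ is an integer. Choosing first $q$ and then $K$ large, we therefore get, for large $n$,
\[
\P(T_n<qw/\sqrt n)+\alpha^{-1}\P(T_n^*\ge qw/\sqrt n-\delta_n)\le\eps.
\]
The same bound holds for some fixed list. Markov's inequality then gives $\P(p_n(\delta_n)>\alpha)\le\eps$.
\end{proof}

We turn to the main theorem. Let $\gamma_n$ be the standard Gaussian measure on $\R^n$. For $R=\infty$ and $\eps=0$, the next lemma is the inequality of \citet{Ehr} and \citet{Bor}. We follow Borell's maximum principle argument (see also \citealp{BH}) and add a quadratic penalty.

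\begin{lemma}\label{lem:ehr}
Let $\lambda_1,\dots,\lambda_m>0$ sum to one, let $a_1,\dots,a_m\in\R$ and let $\eps>0$. There is $R<\infty$, independent of $n$, with the following property. Let $A_1,\dots,A_m,B\subseteq\R^n$ be Borel sets with $\gamma_n(A_j)\ge\Phi(a_j)$. Suppose that $\bar x=\sum_j\lambda_jx_j\in B$ whenever $x_j\in A_j$ and $\max_j|x_j-\bar x|\le R$. Then $\gamma_n(B)\ge\Phi(\sum_j\lambda_ja_j)-\eps$.
\end{lemma}

\begin{proof}
We first prove a functional version. Sums run over $j=1,\dots,m$. Let $f_0,\dots,f_m:\R^n\to[-K,K]$ be smooth and constant outside a compact set, the constant being $-K$ for $j\ge1$. Put $V(x)=\sum_j\lambda_j|x_j-\bar x|^2$. Suppose that, for some $0<\mu\le1/(8K)$,
\begin{equation}\label{eq:hyp}
f_0(\bar x)+\mu V(x)\ge\sum\nolimits_j\lambda_jf_j(x_j)\qquad\text{for all }x_1,\dots,x_m.
\end{equation}
Define $u_j(t,y)=\Phi^{-1}\big(\int\Phi(f_j(y+\sqrt t\,\xi))\gamma_n(d\xi)\big)$ for $0\le j\le m$. Then $|u_j|\le K$ and $2\partial_tu_j=\Delta u_j-u_j|\nabla u_j|^2$. We claim that
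\begin{equation}\label{eq:func}
u_0(1,0)+10\mu K^2\ge\sum\nolimits_j\lambda_ju_j(1,0).
\end{equation}
For $t\in[0,1]$, put $\mu_t=(1+t)\mu$ and
\[
\Gamma(t,x)=u_0(t,\bar x)-\sum\nolimits_j\lambda_ju_j(t,x_j)+\mu_t\big(V(x)+5K^2\big).
\]
By \eqref{eq:hyp}, $\Gamma(0,\cdot)>0$. Also, $\Gamma>0$ for all $t$ when $x$ is outside some compact set. Indeed, this is clear if $V\ge2K/\mu$. Otherwise all $x_j$ are far from the origin, where $u_j$ is close to $-K\le u_0$.

If \eqref{eq:func} fails, there is thus a first time $t>0$ at which $\Gamma(t,\cdot)$ has minimum zero, say at $x$. There $\partial_t\Gamma\le0$. With $p=\nabla u_0(t,\bar x)$, the first-order conditions read $\nabla u_j(t,x_j)=p+2\mu_t(x_j-\bar x)$. Translating all $x_j$ by the same vector leaves $V$ unchanged, so $\Delta u_0\ge\sum_j\lambda_j\Delta u_j$. Finally, $\Gamma=0$ gives $\sum_j\lambda_ju_j-u_0\ge\mu_tV$. Hence
\begin{align*}
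2\partial_t\Gamma&\ge-u_0|p|^2+\sum\nolimits_j\lambda_ju_j|p+2\mu_t(x_j-\bar x)|^2+2\mu V+10\mu K^2\\
&\ge\mu_t\big(V|p|^2-4K\sqrt V|p|\big)+(2\mu-4\mu_t^2K)V+10\mu K^2\\
&\ge-4\mu_tK^2+10\mu K^2>0.
\end{align*}
This contradiction proves \eqref{eq:func}.

Now consider sets. By regularity, we may take the $A_j$ compact and $B$ open. The points $\bar x$ in the hypothesis form a compact subset of $B$. For some $\eta<1/2$, its closed $\eta$-neighborhood $B'$ lies in $B$. Fix $K_0>0$, and put $K=2K_0/\min_j\lambda_j$ and $\mu=K/(R-1)^2$. Choose $f_j$ with values in $[-K,K_0]$, equal to $K_0$ on $A_j$ and to $-K$ off the $\eta$-neighborhood of $A_j$. Choose $f_0$ with values in $[-K_0,K_0]$, equal to $K_0$ on $B'$ and to $-K_0$ off a compact subset of $B$.

We check \eqref{eq:hyp}. If some $x_j$ is off the $\eta$-neighborhood of $A_j$, its right side is at most $-K_0$. If $\max_j|x_j-\bar x|>R-1$, then $\mu V\ge2K_0$. In the remaining case, $\bar x\in B'$. For large $R$, \eqref{eq:func} therefore gives
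\[
\gamma_n(B)+\Phi(-K_0)\ge\Phi\Big(\sum\nolimits_j\lambda_j\Phi^{-1}\big(\Phi(K_0)\Phi(a_j)\big)-\frac{10K^3}{(R-1)^2}\Big).
\]
Choose first $K_0$ and then $R$ large.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $M_n:\R^n\times\R^q\to\R$ be Borel, $e_n>0$, $R_n\to\infty$ and $\gamma_n(\Omega_n)\to1$. Suppose that for each $x\in\Omega_n$ there is a linear form $\mathcal L$ with
\begin{equation}\label{eq:convex}
M_n(x+d,y)\ge M_n(x,0)+\mathcal L(d,y)-e_n\qquad\text{for }|d|,|y|\le R_n.
\end{equation}
Then, for independent $\xi\sim\gamma_n$ and $\zeta\sim\gamma_q$, and uniformly in $c$,
\[
\P(M_n(\xi,\zeta)\ge c-e_n)\ge\min\{\tfrac12,\P(M_n(\xi,0)\ge c)\}-o(1).
\]
\end{lemma}

\begin{proof}
Take any sequence $c_n$, and put
\[
A_{n,y}=\{M_n(\cdot,y)<c_n-e_n\},\qquad B_n=\Omega_n^c\cup\{M_n(\cdot,0)<c_n\}.
\]
Passing to a subsequence, assume that $\gamma_n(B_n)\to\beta$. The case $\beta=1$ is trivial. Otherwise, fix $w>0$ with $\Phi(w)>\beta$. It suffices to show that $\limsup_n\E\gamma_n(A_{n,\zeta})\le\Phi(w)$.

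Fix $y_1,\dots,y_m\in\R^q$, and take a subsequence along which all $\gamma_n(A_{n,y_j})$ converge. For each $j$ with a positive limit, choose $a_j$ with $\Phi(a_j)$ below that limit. Let $\lambda$ be a probability vector on these indices with $\sum_j\lambda_jy_j=0$. If $n$ is large, $x_j\in A_{n,y_j}$ and $|x_j-\bar x|\le R_n$, then $\bar x\in B_n$. For $\bar x\in\Omega_n$, this follows by averaging \eqref{eq:convex} at $\bar x$. Lemma~\ref{lem:ehr} now gives $\sum_j\lambda_ja_j\le w$. As this holds for all such $\lambda$, Farkas' lemma provides $s\in\R^q$ with $a_j\le w+s^Ty_j$ for all these $j$. Letting $\Phi(a_j)$ increase to the limits, we conclude that
\[
\limsup_n\frac1m\sum_{j=1}^m\gamma_n(A_{n,y_j})\le\sup_{s\in\R^q}\frac1m\sum_{j=1}^m\Phi(w+s^Ty_j).
\]
Take the $y_j$ i.i.d.\ with law $\gamma_q$, apply Fatou's lemma and let $m\to\infty$. The functions $\Phi(w+s^T\cdot)$ are mixtures of indicators of half-spaces, so they obey the uniform law of large numbers. Hence
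\[
\limsup_n\E\gamma_n(A_{n,\zeta})\le\sup_s\Phi\big(w/\sqrt{1+|s|^2}\big)=\Phi(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a linear change of parameter, $J_n$ is the identity. Put $\vt(z)=\vt_0+z/\sqrt n$, $\P_z=\P_{\vt(z)}$, $\hat z=\sqrt n(\vtn-\vt_0)$ and $b=h^{-2}$. The symbol $\tO$ hides a constant and a power of $\log n$, the power depending only on $C_0$. Statements about $z$ are proved along arbitrary bounded sequences, so they hold uniformly on compact sets. For $\xi\sim\gamma_n$, define
\[
Y^k(\xi)=\big(Q_i(\xi_i,\vt(k))\big)_{i\le n}\sim\P_k,\qquad Z(\xi)=n^{-1/2}\sum_iZ_i(\xi_i,\vt_0).
\]
Where a parameter falls outside $\Theta_0$, we replace it by $\vt_0$.

\medskip\noindent\emph{Step 1: a Gaussian representation.}
Let $\zeta\sim\gamma_q$ be independent of $\xi$, and put $\tilde Y=Y^{z+\zeta-Z(\xi)}(\xi)$. Adjusting the parameter to reach a prescribed estimate is an idea from conditional simulation; see \citet{LT}. We claim that
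\begin{equation}\label{eq:rep}
\|\operatorname{Law}(\tilde Y)-\P_z\|_{TV}\to0,\qquad\P\big(|\hat z(\tilde Y)-z-\zeta|>\log n/\sqrt n\big)\to0.
\end{equation}
For fixed $k$, the vector $n^{-1/2}\sum_i(Z_i(\xi_i,\vt(k))-Z_i(\xi_i,\vt_0))$ is centered with variance $O(1/n)$. So \eqref{eq:mle} gives
\begin{equation}\label{eq:shift}
\hat z(Y^k)=k+Z+O_\P(n^{-1/2}).
\end{equation}
The random index $z+\zeta-Z$ is tight, and its density given $\xi$ is at most one. Integrating over $k$ in a large ball proves the second part of \eqref{eq:rep}.

Let $\phi_q\le1$ be the density of $\gamma_q$. A Taylor expansion and \eqref{eq:mle} give $d\P_k/d\P_z=\phi_q(\hat z-k)/\phi_q(\hat z-z)+o_\P(1)$ under $\P_z$. For any Borel sets $E=E_n$ and any $K$,
\begin{align*}
\P(\tilde Y\in E)&\ge\int_{|k|\le K}\E\big[I_E(Y^k)\phi_q(k+Z-z)\big]dk\\
&=\int_{|k|\le K}\E_k\big[I_E\,\phi_q(\hat z-z)\big]dk+o(1)\\
&\ge\int_{|k|\le K}\E_z\big[I_E\,\phi_q(\hat z-k)\big]dk-o(1).
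\end{align*}
The second line uses \eqref{eq:shift}. For the third, change measure, truncate the integrand at one and use bounded convergence. Since $\hat z$ is tight, letting $K\to\infty$ gives $\P(\tilde Y\in E)\ge\P_z(E)-o(1)$. This proves \eqref{eq:rep}.

For $j=(\pm,g,t)$, put $\chi_{j,i}(s,\vt)=\pm g_i\Phi((t-Q_i(s,\vt))/h)$. Its derivatives up to order two are bounded by $Cb(1+|s|)^{2C_0}$. Those of $m_{j,i}(\vt)=\E\chi_{j,i}(\xi_i,\vt)$ are bounded by $Cb$. Define
\[
S_j(x,z)=\frac1{\sqrt n}\sumin\Big(\chi_{j,i}\big(x_i,\vt(z-Z(x))\big)-m_{j,i}(\vt(z))\Big),\qquad M(x,z)=\sup_jS_j(x,z).
\]
The statistic $T_n^h(\tilde Y)$ differs from $M(\xi,z+\zeta)$ only in the argument of $m_{j,i}$. By \eqref{eq:rep}, with probability tending to one,
\begin{equation}\label{eq:TM}
|T_n^h(\tilde Y)-M(\xi,z+\zeta)|\le Cb\log n/\sqrt n.
\end{equation}

\medskip\noindent\emph{Step 2: local convexity.}
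Let $\Omega_n=\{x:\max_i|x_i|\le\log n,\ |Z(x)|\le\log n\}$, so that $\gamma_n(\Omega_n)\to1$. Take $x\in\Omega_n$ and $|d|,|y|\le\log n$. By Assumption \ref{S},
\[
Z(x+d)-Z(x)=\nabla Z(x)d+\tO(n^{-1/2}),\qquad|\nabla Z(x)d|=\tO(1).
\]
On passing from $(x,z)$ to $(x+d,z+y)$, the parameter inside $\chi_{j,i}$ thus moves by $\tO(n^{-1/2})$. This move is linear in $(d,y)$ up to $\tO(1/n)$. Taylor's formula, applied to each summand, shows that $S_j(x+d,z+y)-S_j(x,z)$ is linear in $(d,y)$ up to
\[
n^{-1/2}\sum\nolimits_i\tO(b)(d_i^2+1/n)=\tO(b/\sqrt n),
\]
uniformly in $j$. Choose $j$ with $S_j(x,z)\ge M(x,z)-b/\sqrt n$. Then $M(\cdot,z+\cdot)$ satisfies \eqref{eq:convex} with $R_n=\log n$ and some $e_n=\tO(b/\sqrt n)$. We take $e_n$ at least as large as the bound in \eqref{eq:TM}.

\medskip\noindent\emph{Step 3: case (a).}
Put $G_z(c)=\P(M(\xi,z)\ge c)$. By \eqref{eq:rep}, \eqref{eq:TM} and Lemma~\ref{lem:slice}, uniformly in $c$,
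\begin{equation}\label{eq:tail}
\P_z(T_n^h\ge c)\ge\P(M(\xi,z+\zeta)\ge c+e_n)-o(1)\ge\min\{\tfrac12,G_z(c+2e_n)\}-o(1).
\end{equation}
By \eqref{eq:rep} with $z=0$, we may take $\tilde Y$ as the observed sample. Its bootstrap law is $\P_{\hat z}$ with $\hat z=\zeta+o_\P(1)$. By \eqref{eq:KL} and Pinsker's inequality, this law is within $o_\P(1)$ of $\P_\zeta$ in total variation. Now \eqref{eq:TM} and \eqref{eq:tail} give
\begin{equation}\label{eq:p}
p_n^h(\delta_n)\ge\min\big\{\tfrac12,\ G_\zeta\big(M(\xi,\zeta)+3e_n-\delta_n\big)\big\}-o_\P(1).
\end{equation}
Since $\xi$ and $\zeta$ are independent, $\P(G_\zeta(M(\xi,\zeta))\le u)\le u$ for all $u\in[0,1]$. In case (a) with $\kappa$ large, eventually $\delta_n\ge3e_n$, and the claim follows.

\medskip\noindent\emph{Step 4: case (b).}
By \eqref{eq:p}, it suffices to show that $\sup_c\P(c\le M(\xi,z)\le c+3e_n)\to0$. Put $v=\log(nN_n)$. The hypothesis gives $v\le n$ and
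\begin{equation}\label{eq:small}
b^2\sqrt{v/n}\,/\sigma_n^2\le(\log n)^{-\kappa/2}.
\end{equation}
Restricting $t$ to a $1/n$-net of $\mathcal T_n$ changes $M$ by $O(b/\sqrt n)$ and leaves at most $e^{Cv}$ indices. On $\Omega_n$, a Taylor expansion in $\vt$ gives, uniformly in $j$,
\[
S_j(\xi,z)=\tilde S_j+\tO(b/\sqrt n),\qquad\tilde S_j=A_j+(z-Z)^TD_j.
\]
Here $W_j=n^{-1}\sum_i\partial_\vt m_{j,i}(\vt_0)$ and
\[
A_j=\frac1{\sqrt n}\sum_i\big(\chi_{j,i}(\xi_i,\vt_0)-m_{j,i}(\vt_0)\big)-W_j^TZ,\qquad
D_j=\frac1n\sum_i\partial_\vt\chi_{j,i}(\xi_i,\vt_0)-W_j.
\]
Each of $A_j$, $D_j$ and $Z$ is a sum of independent centered terms, and $\Var A_j\ge\sigma_n^2$. By \eqref{eq:max}, $\E\max_j|A_j|\le Cb\sqrt v$ and $\E\max_j|D_j|\le Cb\sqrt{v/n}$. The bound on the derivatives also gives $\E\max_j|D_j|^2\le Cb^2$.

Apply Lemma~\ref{lem:anti} to $\tilde M=\max_j\tilde S_j$. Drop the maximizing index, and write $\nabla_i$ for the change caused by resampling $\xi_i$. Then
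\begin{align*}
d_i&=\nabla_iA+(z-Z)^T\nabla_iD-(\nabla_iZ)^TD-(\nabla_iZ)^T\nabla_iD,\\
\sum\nolimits_i\E'd_i&=-A-(z-2Z)^TD-\sum\nolimits_i\E'(\nabla_iZ)^T\nabla_iD.
\end{align*}
Hence $\E|\sum_i\E'd_i|\le Cb\sqrt v$. Let $\Omega_n'=\Omega_n\cap\{\max_j|D_j|\le b\sqrt{v/n}\log n\}$, whose probability tends to one. If $\xi\in\Omega_n'$ and $|\xi_i'|\le\log n$, then
\[
|d_i|=\tO(b/\sqrt n),\qquad|d_i-\nabla_iA|=\tO(b\sqrt v/n).
\]
We have $\sum_i\E'(\nabla_iA)^2\ge\sigma_n^2$, and on $\Omega_n'$ the values $|\xi_i'|>\log n$ contribute $o(b^2/n)$ to this sum. Choose $\delta=\tO(b/\sqrt n)$ larger than the bound on $|d_i|$, and larger than $3e_n+2\sup_{\Omega_n}|M-\tilde M|$. For large $\kappa$, \eqref{eq:small} shows that on $\Omega_n'$
\[
\sum\nolimits_i\E'(d_i^2\wedge\delta^2)\ge\tfrac12\sigma_n^2-\tO(b^2v/n)\ge\tfrac14\sigma_n^2.
\]
The lemma yields
\[
\sup_c\P(c\le M(\xi,z)\le c+3e_n)\le\P(\xi\notin\Omega_n')+C\delta b\sqrt v/\sigma_n^2.
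\]
By \eqref{eq:small}, this tends to zero for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
For any independent responses, symmetrization and Hoeffding's maximal inequality for partial sums give
\[
\E\max_{g\in\G}\sup_t\Big|n^{-1/2}\sum\nolimits_ig_i\big(\ind{Y_i\le t}-\P(Y_i\le t)\big)\Big|\le C\sqrt{v_n}
\]
with a universal $C$. Smoothing does not increase the supremum. Apply this bound to the data and, conditionally, to the bootstrap sample. By Assumption \ref{E2}, the observed statistic is at least $\sqrt n\,d_n(1-o_\P(1))$, while the bootstrap statistic is $o_\P(\sqrt n\,d_n)$. Since $\delta_n=o(\sqrt n\,d_n)$, the expectation of the $p$-value tends to zero.
\end{proof}

\end{document}
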